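\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\def\mL{\mathcal L}
\def\wh{\widehat}
\def\ols{\wh\theta_{\operatorname{ols}}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Short Convergence Proof for\\[4pt] Mini-batch Gradient Descent with Buffer}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we give a short proof of the main convergence theorem of Qi, Huang, Zhu, Huang and Wang for buffered mini-batch gradient descent (BMGD). That theorem is a high-probability bound for Polyak-\L ojasiewicz losses under diminishing learning rates. Our proof uses the mean value theorem, one completed square and one integration. It needs no concentration inequality, no descent lemma, no restriction on the learning rates and no recursion. The resulting bound is also stronger: it holds at the last iterate for every partition of the data, and it has no logarithmic factor. The theorem for constant learning rates is read off from the same formula. Two examples show that our constant is sharp up to a numerical factor, and they settle how the constant and the smoothness assumption of the original statement must be read.
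\end{abstract}

\noindent{\bf KEYWORDS}: Buffered mini-batch gradient descent, Diminishing learning rate, Mean value theorem, Polyak-\L ojasiewicz condition, Shuffling

\section{Introduction}

When a dataset is too large for memory, moving it from the hard drive to the processor can take longer than computing gradients. One remedy is to use the loaded data several times before discarding them \citep{Choi2019,Agarwal2020}. The buffered mini-batch gradient descent (BMGD) algorithm studied by \citet{Qi2023} does this with large blocks of data, called buffers. The main result of that paper, its Theorem 4, treats losses in the Polyak-\L ojasiewicz (P\L) class. It bounds the excess loss, with probability at least $1-\delta$, by an exponentially small initial term plus a discounted sum of the \emph{cubes} of the learning rates. Sampling with replacement would lead to squares.

Cubic error terms are familiar from the theory of shuffled gradient methods; see \citet{Emm2027} for a survey. They come from an observation going back to \citet{NB2001}: a complete pass over the data is close to one full gradient step. Two ways of exploiting it are relevant here. The first is probabilistic. \citet{Ahn2020} expand the updates of a pass, control the partial sums by a vector Hoeffding--Serfling inequality and a union bound, and obtain a recursion for the loss. The bound of \citet{Qi2023} has the form produced by this method, which they name among their starting points. Their proof is assigned to an appendix that was not available to us.

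The second way works for every ordering of the data. It is developed by \citet{Nguyen2021}, which is the closest earlier work and has the simplest argument known to us; see also \citet{Mish2020}. One bounds the drift of the iterates within a pass and inserts this bound into the descent lemma, that is, the quadratic upper bound for a smooth function. The quadratic term is absorbed by requiring the total step of a pass to be at most of order $1/L$, where $L$ is the smoothness constant. Finally one solves a recursion, a step studied in its own right by \citet{Jiang2024}. The hypothesis of \citet{Qi2023} on the learning rates does not involve $L$, so this argument needs a further estimate to reach their theorem.

Our contribution is a proof that keeps only the first of these steps. Since the drift is small, all averages of the mini-batch gradients taken within one pass are close to each other. We apply this to three such averages: the direction of the pass, the gradient given by the mean value theorem, and the gradient in the P\L\ condition. Completing a square then gives a linear differential inequality for the interpolated loss, and the theorem is its integral. The descent lemma, the step restriction and the recursion all drop out. Differential inequalities of this type are standard for perturbed gradient flows \citep{Sontag2022}, and measuring time by accumulated learning rates goes back at least to \citet{Ljung1977}. We have not seen them combined with the mean value theorem in this way. No result from the cited papers is used in our proofs.

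Section 2 explains the idea and fixes the notation. Section 3.1 states the bound for general losses, and Section 3.2 records a by-product for linear regression. Section 4 presents two examples, and Section 5 concludes. The proofs are in the Appendix.

\section{Methodology}

\subsection{The basic ideas}

Two effects separate one pass of BMGD from the gradient flow. First, the mini-batch gradients are evaluated at different points, so their average $g$ differs from the full gradient $v$ at an endpoint of the pass. Second, the loss is curved, so its mean rate of decrease is $u^\top g$, where $u$ is the full gradient at some intermediate point.

The usual analysis has a separate tool for each effect. However, both amount to evaluating the same gradients at nearby points, so one estimate bounds both $\|g-v\|$ and $\|u-v\|$. The two errors also enter symmetrically in the identity
\begin{equation}\label{eq:id}
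\|v\|^2-2u^\top g=\|u-v\|^2+\|g-v\|^2-\|u+g-v\|^2,
\end{equation}
which is checked by expanding the right side. Hence the rate of decrease falls short of $\|v\|^2/2$ by at most the squared errors, however long the step is.

\subsection{Buffered mini-batch gradient descent}

Let $\ell_i(\theta)=\ell(X_i,Y_i;\theta)$ be the loss of the $i$-th observation, and let $\mL=N^{-1}\sum_{i=1}^N\ell_i$. A dot denotes the gradient in $\theta$. In iteration $r$, the sample is partitioned into $K$ buffers of equal size, and each buffer in turn is used for $T_r$ epochs. In each epoch the buffer is partitioned into $M$ mini-batches of size $n$, and one gradient step with learning rate $\alpha_r>0$ is taken on each of them. Thus $N=KMn$.

Let $\wh\theta_0$ be the initial value and $\wh\theta_r$ the estimator after iteration $r$, which \citet{Qi2023} write as $\wh\theta^{(T,M)}_{r,K}$. For fixed $r$, list the $J=KMT_r$ mini-batch average losses as $f_1,\dots,f_J$ in the order of use. The iteration is then
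\begin{equation}\label{eq:update}
x_0=\wh\theta_{r-1},\qquad x_j=x_{j-1}-\alpha_r\dot f_j(x_{j-1})\quad(1\le j\le J),\qquad \wh\theta_r=x_J.
\end{equation}
Each observation lies in exactly $T_r$ of these mini-batches, and $Jn=T_rN$. Therefore
\begin{equation}\label{eq:avg}
J^{-1}\sum_{j=1}^J f_j=\mL .
\end{equation}
This is all that we use about the partitions. We write
\[
h_r=KM\alpha_rT_r,\qquad \tau_0=0,\qquad \tau_r=h_1+\dots+h_r
\]
for the total step of iteration $r$ and the elapsed time.

\section{Theoretical Results}

\subsection{Convergence analysis for general loss functions}

We condition on the sample and work under the four assumptions of \citet{Qi2023}.
\begin{itemize}
\item[(A1)] ({\sc Parameter Space}) The iterates lie in a compact set $\Theta$. We put $\mL^*=\min_{\theta\in\Theta}\mL(\theta)$.
\item[(A2)] ({\sc Bounded Gradient}) $\|\dot\ell_i(\theta)\|\le G$ for all $i$ and all $\theta\in\Theta$.
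\item[(A3)] ({\sc $L$-smoothness}) Every mini-batch loss has an $L$-Lipschitz gradient on the convex hull of $\Theta$.
\item[(A4)] ({\sc $\mu$-Polyak-\L ojasiewicz Condition}) For some $\mu>0$, we have $\|\dot\mL(\theta)\|^2\ge2\mu\{\mL(\theta)-\mL^*\}$ on $\Theta$.
\end{itemize}
That the iterates lie in $\Theta$ is tacit in \citet{Qi2023}, since the algorithm has no projection and (A2) and (A4) say nothing outside $\Theta$. We do not assume that $\Theta$ is convex. For (A3), those authors display a one-sided quadratic inequality and explain that they mean a uniform bound $L$ on the norm of the Hessian. We use this stated meaning, in a form that needs no second derivatives. Section 4.2 shows that their theorem would be false under the one-sided inequality alone.

\subsubsection{Diminishing learning rates}

Let $\Delta_r=\mL(\wh\theta_r)-\mL^*$ be the excess loss after iteration $r$.

\begin{theorem}\label{thm:main}
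Assume (A1)--(A4). For all learning rates $\alpha_r>0$, all epoch numbers $T_r\ge1$, all partitions and all $R\ge1$,
\begin{equation}\label{eq:main}
\Delta_R\le e^{-\mu\tau_R}\Delta_0+L^2G^2\sum_{r=1}^R w_rh_r^2,
\qquad w_r=\int_{\tau_{r-1}}^{\tau_r}e^{-\mu(\tau_R-\tau)}\,d\tau .
\end{equation}
In particular, since $w_r\le h_re^{-\mu(\tau_R-\tau_r)}$,
\begin{equation}\label{eq:qi}
\begin{split}
\Delta_R\le{}&\frac{\Delta_0}{\exp\big(\mu KM\sum_{r=1}^R\alpha_rT_r\big)}\\
&+L^2G^2(MK)^3\sum_{r=1}^R\frac{(\alpha_rT_r)^3}{\exp\big(\mu KM\sum_{s=r+1}^R\alpha_sT_s\big)} .
\end{split}
\end{equation}
\end{theorem}

Appendix A.1 contains the proof. We draw two conclusions from Theorem \ref{thm:main}.

First, it contains Theorem 4 of \citet{Qi2023}. That theorem assumes in addition that $\alpha_1T_1\le1/(6KM)$. It asserts \eqref{eq:qi} with probability at least $1-\delta$, with $\min_{1\le r\le R}\Delta_r$ on the left and with $c\log(KR/\delta)$ in place of $L^2G^2$. By \eqref{eq:qi}, the assertion holds with probability one for
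\[
c=L^2G^2/\log2
\]
whenever $KR/\delta\ge2$. The only remaining case is $K=R=1$ with $\delta>1/2$, where $c=L^2G^2/\log(1/\delta)$ works. The original statement describes the constant as $O(L^2G^2/\mu^3)$. Ours is of this order whenever $\mu$ is bounded above, for instance when $\mu\le L$ and $L$ is treated as a constant, as in \citet{Ahn2020}. Section 4.1 shows that no valid constant is of this order as $\mu\to\infty$, and that the dependence on $\delta$ in the remaining case is unavoidable.

Second, the weights $w_r$ sum to at most $1/\mu$, and each of them tends to zero as $\tau_R\to\infty$. Hence $\Delta_R\to0$ as soon as $\sum_r\alpha_rT_r=\infty$ and $\alpha_rT_r\to0$. The cubes need not be summable. For example, $\alpha_rT_r\propto r^{-\gamma}$ is admissible for every $\gamma\in(0,1]$, whereas \citet{Qi2023} give the range $(1/3,1]$.

\subsubsection{Constant learning rates}

Now let $\alpha_r=\alpha$ and $T_r=T$, and put $h=KM\alpha T$. Since $\sum_rw_r\le1/\mu$, formula \eqref{eq:main} gives $\Delta_R\le e^{-\mu Rh}\Delta_0+L^2G^2h^2/\mu$. Substituting for $h$ yields the next result.

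\begin{coro}\label{cor:const}
Assume (A1)--(A4) and let $\alpha=2\log\{(MTK)^{1/2}R\}/(\mu MTKR)$. Then, for all partitions,
\[
\Delta_R\le\frac{\Delta_0}{MTKR^2}+\frac{4L^2G^2}{\mu^3}\cdot\frac{\log^2\{(MTK)^{1/2}R\}}{R^2}.
\]
\end{coro}

This is Theorem 3 of \citet{Qi2023}, with $4L^2G^2/\mu^3$ in place of their $c\log(KR/\delta)$. Their condition $R\ge12(L/\mu)\log\{(MTK)^{1/2}R\}$ is not needed.

\subsection{Convergence analysis for linear regression model}

The same estimate also covers the linear model, where (A1) and (A2) are not assumed. Let $\ell_i(\theta)=(Y_i-X_i^\top\theta)^2/2$, and keep $\alpha$, $T$ and the partitions fixed during training. Let $\ols$ minimize $\mL$, and put $G_0=\max_j\|\dot f_j(\ols)\|$.

\begin{prop}\label{prop:lin}
Assume that the Hessians of all $f_j$ have their eigenvalues in $[\mu,L]$, where $\mu>0$ and $0<\alpha<2/L$. Then the iterates converge to a unique cycle of $J$ updates, and each update multiplies the error by at most $\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$. If moreover $h=KM\alpha T\le\mu/(2L^2)$, every point of the cycle is within $2LG_0h/\mu$ of $\ols$.
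\end{prop}

Appendix A.2 contains the proof. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $E(X_iX_i^\top)$ and let $\alpha<2/\lambda_1$. Choose $0<\mu<\lambda_p$ and $\lambda_1<L<2/\alpha$. Suppose the observations are independent and identically distributed with finite second moments, and let $N\to\infty$ with $K$ and $M$ fixed. By the law of large numbers, the eigenvalue assumption and the bound $G_0\le1$ hold with probability tending to one. We thus recover the conclusions of Theorems 1 and 2 of \citet{Qi2023}: the stable solution exists, attracts the iterates at a linear rate, and lies within $O(\alpha T)$ of $\ols$.

\section{Two numerical examples}

The following examples justify our reading of the original theorem and play no part in its proof. Both have $N=KM=2$ and $n=T_1=R=1$. Both start at the origin and satisfy $\alpha_1T_1\le1/(6KM)=1/12$.

\subsection{The size of the constant}

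Let $\Theta=[-1,1]$ and $\lambda\ge12$. Take the two losses $\lambda(\theta\pm1)^2/2$ and $\alpha_1=1/\lambda$. Each update jumps to the minimizer of the current loss. Thus (A1)--(A4) hold with $L=\mu=\lambda$ and $G=2\lambda$, and $h_1=2/\lambda$. In either order $|\wh\theta_1|=1$, so
\[
\Delta_0=0,\qquad \Delta_1=\lambda/2=L^2G^2h_1^3/64 .
\]
The constant $L^2G^2$ in \eqref{eq:qi} is therefore sharp up to a factor of $64$. Likewise, any valid constant in the original theorem must satisfy $c\log(K/\delta)\ge L^2G^2/64$ here. Letting $\lambda\to\infty$ shows that $c=O(L^2G^2/\mu^3)$ cannot hold uniformly for large $\mu$. Taking $K=1$ and $\delta\to1$ shows that $c$ must depend on $\delta$ when $K=R=1$.

\subsection{The meaning of smoothness}

Let $\theta=(a,b)\in\Theta=[-5,5]^2$ and $\alpha_1=1/12$. Take $\ell_1=-24a$ and $\ell_2=12(5a-a^2+b)$, so that $\mL=6(3a-a^2+b)$. The two equally likely orders give the paths
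\[
(0,0)\to(2,0)\to(1,-1)\qquad\text{and}\qquad(0,0)\to(-5,-1)\to(-3,-1).
\]
Assumptions (A1) and (A2) hold. So does (A4) for some $\mu>0$, because $\|\dot\mL\|\ge6$ and $\mL$ is bounded on $\Theta$. Both losses are concave, so they satisfy the one-sided quadratic upper bound for every $L>0$. If that bound were enough, we could fix $\delta<1/2$ and let $L\to0$, hence $c\to0$, in the original theorem. This would give $\Delta_1\le\Delta_0$ on both paths. On the first path, however, $\Delta_1=\Delta_0+6$.

\section{Concluding remarks}

In this paper, we have derived the convergence theorems for BMGD on P\L\ losses from one differential inequality. The buffering mechanism enters only through the counting identity \eqref{eq:avg}. The proof therefore applies to any scheme with mini-batches of equal size that uses all observations equally often in each iteration.

Because the bound holds for every ordering, it does not detect any gain from random partitions. The discussion after Theorem 3 of \citet{Qi2023} mentions an additional factor $1/K$ in the second term. That factor is absent from their stated theorems, and we do not claim it. Combining the present argument with a concentration inequality to obtain it is a natural next step.

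\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $D$ be the piecewise linear function on $[0,\tau_R]$ with $D(\tau_r)=\Delta_r$. Fix $r$ and use the notation of \eqref{eq:update}. Put $g=J^{-1}\sum_j\dot f_j(x_{j-1})$, so that $x_J=x_0-h_rg$. On the interval $(\tau_{r-1},\tau_r)$, the mean value theorem and (A4) give
\[
D'=\frac{\mL(x_J)-\mL(x_0)}{h_r}=-u^\top g,\qquad \mu D\le\mu\max(\Delta_{r-1},\Delta_r)\le\frac{\|v\|^2}{2}.
\]
Here $u$ is the gradient of $\mL$ at some point between $x_0$ and $x_J$, and $v$ is its gradient at whichever of $x_0$ and $x_J$ has the larger loss.

By (A2), the $J$ steps have total length at most $Gh_r$, so the convex hull of $x_0,\dots,x_J$ has diameter at most $Gh_r$. By \eqref{eq:avg}, each of $u$, $v$ and $g$ has the form $J^{-1}\sum_j\dot f_j(y_j)$ with all $y_j$ in this hull. By (A3), any two of them therefore differ by at most $LGh_r$. Identity \eqref{eq:id} now yields
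\[
D'+\mu D\le\frac{\|v\|^2}{2}-u^\top g\le\frac{\|u-v\|^2+\|g-v\|^2}{2}\le L^2G^2h_r^2 .
\]
Multiplying by $e^{-\mu(\tau_R-\tau)}$ and integrating over $[0,\tau_R]$ gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:lin}}

Each update is an affine contraction with the stated factor. One iteration is thus a contraction, and its unique fixed point generates an attracting cycle $x_0,\dots,x_J=x_0$. On this cycle $g=J^{-1}\sum_j\dot f_j(x_{j-1})=0$. Let $d=\max_j\|x_j-\ols\|$. The gradients used along the cycle have norm at most $G_0+Ld$, so the cycle has diameter at most $h(G_0+Ld)$. As in Appendix A.1, for every $j$,
\[
\mu\|x_j-\ols\|\le\|\dot\mL(x_j)\|=\|\dot\mL(x_j)-g\|\le Lh(G_0+Ld).
\]
If $L^2h\le\mu/2$, taking the maximum over $j$ gives $d\le2LG_0h/\mu$. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{Agarwal2020}
N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar and C.~Zhang. Stochastic optimization with laggard data pipelines. arXiv:2010.13639, 2020.

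\bibitem[Ahn et~al.(2020)]{Ahn2020}
K.~Ahn, C.~Yun and S.~Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. \emph{Advances in Neural Information Processing Systems}, 33, 2020. arXiv:2006.06946.

\bibitem[Choi et~al.(2019)]{Choi2019}
D.~Choi, A.~Passos, C.~J. Shallue and G.~E. Dahl. Faster neural network training with data echoing. arXiv:1907.05550, 2019.

\bibitem[Emmanouilidis(2027)]{Emm2027}
K.~Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798, 2027.

\bibitem[Jiang et~al.(2024)]{Jiang2024}
L.~Jiang, X.~Li, A.~Milzarek and J.~Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.

\bibitem[Ljung(1977)]{Ljung1977}
L.~Ljung. Analysis of recursive stochastic algorithms. \emph{IEEE Transactions on Automatic Control}, 22:551--575, 1977.

\bibitem[Mishchenko et~al.(2020)]{Mish2020}
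K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{Advances in Neural Information Processing Systems}, 33, 2020. arXiv:2006.05988.

\bibitem[Nedi\'c and Bertsekas(2001)]{NB2001}
A.~Nedi\'c and D.~P. Bertsekas. Convergence rate of incremental subgradient algorithms. In \emph{Stochastic Optimization: Algorithms and Applications}, pages 223--264. Kluwer, 2001.

\bibitem[Nguyen et~al.(2021)]{Nguyen2021}
L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen and M.~van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2002.08246.

\bibitem[Qi et~al.(2023)]{Qi2023}
H.~Qi, D.~Huang, Y.~Zhu, D.~Huang and H.~Wang. Mini-batch gradient descent with buffer. arXiv:2312.08728, 2023.

\bibitem[Sontag(2022)]{Sontag2022}
E.~D. Sontag. Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning. \emph{Systems \& Control Letters}, 161, 2022. arXiv:2108.02632.

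\end{thebibliography}

\end{document}
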